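\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}
\DeclareMathOperator{\dist}{dist}
\newcommand{\EG}{\mathrm{EG}}
\newcommand{\cL}{\mathcal L}
\newcommand{\cS}{\mathcal S}
\newcommand{\cB}{\mathcal B}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Optimal Cost of Minimum-Norm Selection\\ in Nonlinear Saddle-Point Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many gradient evaluations are needed to compute the minimum-norm saddle point of a smooth convex--concave function. Suppose that the saddle gradient $F$ is $L$-Lipschitz, that the minimum-norm saddle point has norm at most $R$, and that the saddle set $\cS$ satisfies an error bound $\|F(z)\|\ge\omega(\dist(z,\cS))$. The deterministic complexity of reaching distance $\eps$ from this point is $L\eps/\omega(\eps^2/R)$, up to absolute constants in front and in the argument of $\omega$. For general monotone equations it is $LR/\omega(\eps^2/R)$. Under a H\"older error bound of order $p\ge1$, the optimal errors after $N$ evaluations are therefore $N^{-1/(2p-1)}$ and $N^{-1/(2p)}$, respectively. Ordinary Tikhonov regularization attains the second rate. We attain the first by an explicit algorithm that regularizes the two variables at different scales. It needs only $L$, and it converges strongly in Hilbert spaces even when no error bound holds.

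\medskip
\noindent\textbf{Keywords.} Convex--concave saddle-point problems, minimum-norm solution, Tikhonov regularization, error bounds, oracle complexity
\end{abstract}

\section{Introduction}\label{sec:intro}

Given real Hilbert spaces $\mathcal X$ and $\mathcal Y$, write $\mathcal H=\mathcal X\times\mathcal Y$ and $z=(x,y)$. We study the problem
\begin{equation}\label{eq:problem}
 \min_{x\in\mathcal X}\max_{y\in\mathcal Y}\cL(x,y),
\end{equation}
which is accessed through its saddle gradient $F(z)=(\nabla_x\cL(z),-\nabla_y\cL(z))$. No special form is assumed for the coupling between $x$ and $y$.

\begin{assumption}\label{ass:main}
The function $\cL$ is continuously differentiable, convex in $x$ and concave in $y$. The mapping $F$ is $L$-Lipschitz, and $\cL$ has a saddle point.
\end{assumption}

It is standard that $F$ is then maximally monotone and that the saddle set $\cS=F^{-1}(0)$ is a product $X^*\times Y^*$ of closed convex sets. The point we want to compute is
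\[
 z^*=(x^*,y^*)=P_{\cS}(0)=(P_{X^*}(0),P_{Y^*}(0)),
\]
and the error is measured by $\|z-z^*\|$. A translation gives the same results for the saddle point nearest to any prescribed point.

A rate for this error requires a relation between residuals and distances. We call $\omega:[0,\infty)\to[0,\infty)$ a \emph{modulus} if $\omega(0)=0$ and $\omega(s)/s$ is positive, nondecreasing and at most $L/24$ for $s>0$. The last requirement is a normalization, since $\|F(z)\|\le L\dist(z,\cS)$. The associated error bound is
\begin{equation}\label{eq:modulus}
 \|F(z)\|\ge\omega(\dist(z,\cS))\qquad\text{for all }z\in\cB:=\{z:\|z-z^*\|\le8\|z^*\|\}.
\end{equation}
By compactness, every finite-dimensional problem satisfies \eqref{eq:modulus} for some modulus. The main examples are the H\"older moduli
\begin{equation}\label{eq:holder}
 \omega(s)=\mu s\min\{1,s/R\}^{p-1},\qquad p\ge1,\quad R>0,\quad 0<\mu\le L/24 .
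\end{equation}
The case $p=1$ is the linear error bound.

\subsection{Motivation and related works}

The classical way to select $z^*$ is to add a vanishing multiple of the identity to $F$ \cite{Browder}, or to anchor the iterates at the origin \cite{Halpern}. Anchored extragradient methods have an $O(1/N)$ residual after $N$ evaluations \cite{YoonRyu,LeeKim} and converge strongly to $z^*$ \cite{Flock,BotChenchene}. For cocoercive mappings, Zhang et al.\ \cite{SAHM} combined strong convergence with an $o(1/N)$ residual. These rates concern the residual, which does not distinguish $z^*$ from the other solutions.

Our starting point is the work of Li and Xiao \cite{LiXiao} on \eqref{eq:problem}. They proved strong convergence to $z^*$ for a critically regularized second-order system and for an inexact discretization. For the latter they obtained an $O(k^{-2})$ residual and an $o(k^{-2})$ gap. Here $k$ counts outer iterations, and the $k$th iteration solves a proximal subproblem whose parameter grows linearly in $k$. Their experiments also plot $\|z-z^*\|$ against the total number of evaluations of $F$, but their theorems give no rate for this quantity. Moreover, their selection argument uses only the monotonicity of $F$. This suggests two questions. What is the best possible rate for the quantity they plot? Does the convex--concave structure improve it?

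Rates for selection problems have been studied in several settings. Barros et al.\ \cite{Barros} obtained norm-error rates for Halpern iterations under H\"older error bounds. Regularization methods with complexity guarantees for hierarchical variational inequalities, including equilibrium selection in zero-sum games, were developed in \cite{Samadi,Dvurechensky,Diagonal}. These works treat the lower-level problem as a monotone problem. For lower-level convex minimization, see \cite{Bilevel} and its references.

A separate literature concerns the cost of finding some saddle point. Under a linear error bound, the extragradient method converges linearly \cite{Tseng95}, although its limit need not be $z^*$. Lower bounds for the gap were proved by Ouyang and Xu \cite{OuyangXu}. For problems with strong convexity and concavity parameters $\nu$ and $\lambda$, the cost $L/\sqrt{\nu\lambda}$ was attained up to logarithms by Lin et al.\ \cite{LinJinJordan} and optimally by Kovalev and Gasnikov \cite{KG}. Podlipnova et al.\ \cite{Podlipnova} recently determined the dependence on the block Lipschitz constants. In these strongly convex--concave problems the solution is unique. To our knowledge, the optimal cost of approximating $z^*$ in \eqref{eq:problem} has not been determined, even under a linear error bound.

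\subsection{Main contributions}

\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item We give an explicit algorithm whose only parameter is $L$. It converges strongly to $z^*$ under Assumption~\ref{ass:main}. If $\|z^*\|\le R$ and \eqref{eq:modulus} holds, it reaches error $\eps$ within
\[
 O\!\left(\frac{L\eps}{\omega(\eps^2/(512R))}\right)
\]
evaluations of $F$. The count includes all inner work and has no logarithmic factor. The bound holds for all valid moduli simultaneously (Theorems~\ref{thm:upper} and~\ref{thm:main}).

\item We prove a matching lower bound for every modulus and every deterministic method. The hard instance is a smooth, nonlinearly coupled envelope of a constrained bilinear game (Proposition~\ref{prop:saddle}).

\item We determine the complexity for monotone equations as well, and it is larger by the factor $R/\eps$. For the moduli \eqref{eq:holder}, the two complexities are
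\[
 N_{\rm sad}(\eps)\asymp\frac L\mu\Big(\frac R\eps\Big)^{2p-1},
 \qquad
 N_{\rm mon}(\eps)\asymp\frac L\mu\Big(\frac R\eps\Big)^{2p}.
\]
Thus, under a linear error bound, the optimal selection rate is $1/N$ for saddle problems and $1/\sqrt N$ for monotone equations. No analysis based on monotonicity alone can give the optimal rate for \eqref{eq:problem}. A planar example shows that the usual anchored methods are indeed limited to the slower rate on saddle problems.
\end{enumerate}

The complexities are dimension-free and refer to deterministic methods. Because we count evaluations, we assume a global Lipschitz constant, whereas \cite{LiXiao} assumes only local Lipschitz continuity. Numerical constants have not been optimized.

\subsection{Organization}

Section~\ref{sec:sub} analyzes the regularized subproblems. Section~\ref{sec:alg} states the algorithm and proves its convergence and rate. Section~\ref{sec:lower} constructs the hard instances and proves the complexity theorem.

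\section{Analysis of the Regularized Subproblems}\label{sec:sub}

In this section and the next, Assumption~\ref{ass:main} holds and $R:=\|z^*\|$. We assume $R>0$, since otherwise all iterates below are zero. It is convenient to use the error bound in the form
\begin{equation}\label{eq:EB}
 \dist(z,\cS)\le\delta+\|F(z)\|/\mu\quad\text{for all }z\in\cB,
 \qquad \delta\ge0,\quad 0<\mu\le L .
\end{equation}
Condition \eqref{eq:modulus} implies \eqref{eq:EB} for every $\delta>0$, with $\mu=\omega(\delta)/\delta$. We assume \eqref{eq:EB} only where this is stated.

The algorithm is based on the subproblem
\begin{equation}\label{eq:asym}
 \min_x\max_y\Big\{\cL(x,y)+\frac\nu2\|x\|^2-\frac\lambda2\|y-\bar y\|^2\Big\},
 \qquad 0<\nu\le\lambda\le L .
\end{equation}
If $\bar y\in Y^*$, then the convex function $x\mapsto\max_y\{\cL(x,y)-\frac\lambda2\|y-\bar y\|^2\}$ has the set of minimizers $X^*$ for every $\lambda>0$. Hence $x^*$ can be selected with $\lambda$ much larger than $\nu$, which makes \eqref{eq:asym} cheaper to solve. The point $y^*$ is selected by exchanging the roles of the variables. It remains to handle an inexact $\bar y$ and to choose $\lambda$ without knowing the error bound.

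We first recall the fast extragradient method of Lee and Kim \cite{LeeKim}. For a mapping $G$ and a point $u_0$, let $\EG_k(G,u_0):=u_k$, where
\[
 u_{k+1/2}=\frac{u_0+ku_k}{k+1}-\frac{k}{k+1}\,\frac{G(u_k)}{3L},
 \qquad
 u_{k+1}=\frac{u_0+ku_k}{k+1}-\frac{G(u_{k+1/2})}{3L}.
\]
Computing $u_k$ takes at most $2k$ evaluations. Estimate \eqref{eq:EG} below is theirs, and we include its short proof.

\begin{lemma}\label{lem:EG}
Let $G$ be monotone and $3L$-Lipschitz, with $G(\hat u)=0$. Then
\begin{equation}\label{eq:EG}
 \|G(u_k)\|\le 6L\|u_0-\hat u\|/k,\qquad k\ge1 .
\end{equation}
If $G$ is also $\lambda/2$-strongly monotone and $k=48L/\lambda$, then
\begin{equation}\label{eq:relative}
 \|G(u_k)\|\le\tfrac\lambda6\|u_k-u_0\| .
\end{equation}
\end{lemma}

\begin{proof}
For \eqref{eq:EG}, rescale $G$ so that $3L=1$. Put $a=G(u_k)$, $b=G(u_{k+1/2})$ and $c=G(u_{k+1})$. The recursion gives
\[
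 (k+1)(u_{k+1}-u_k)=u_0-u_k-(k+1)b,\qquad
 k(u_{k+1}-u_k)=u_0-u_{k+1}-(k+1)b .
\]
Hence the inequality $k(k+1)\ip{c-a}{u_{k+1}-u_k}\ge0$ reads
\[
 (k+1)\ip{c}{u_{k+1}-u_0}-k\ip{a}{u_k-u_0}\le k(k+1)\ip ab-(k+1)^2\ip cb .
\]
Lipschitz continuity gives $\|c-b\|^2\le\|b-\frac k{k+1}a\|^2$, so the right-hand side is at most $\frac{k^2}2\|a\|^2-\frac{(k+1)^2}2\|c\|^2$. Thus $\frac{k^2}2\|G(u_k)\|^2+k\ip{G(u_k)}{u_k-u_0}$ is nonincreasing, and it vanishes at $k=0$. It follows that
\[
 \tfrac k2\|G(u_k)\|^2\le\ip{G(u_k)}{u_0-u_k}\le\ip{G(u_k)}{u_0-\hat u},
\]
which proves \eqref{eq:EG}. In the strongly monotone case, substituting $\|u_0-\hat u\|\le\|u_0-u_k\|+2\|G(u_k)\|/\lambda$ into \eqref{eq:EG} gives \eqref{eq:relative}.
\end{proof}

The next lemma collects classical facts about $z^*$ and the Tikhonov curve.

\begin{lemma}\label{lem:basic}
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.2em]
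\item For every $z=(x,y)$, both $\ip{x^*}{x^*-x}$ and $\ip{z^*}{z^*-z}$ are at most $R\dist(z,\cS)$.
\item Along any bounded sequence with $F(z)\to0$, both inner products have nonpositive upper limit.
\item For $\tau>0$, the zero $z(\tau)$ of $F+\tau I$ satisfies
\[
 \|z(\tau)\|^2+\|z(\tau)-z^*\|^2\le R^2,\qquad
 \|z(\tau)-z^*\|^2\le\ip{z^*}{z^*-z(\tau)} .
\]
\item The points $a_j:=\EG_{6j^2}(F+\frac LjI,0)$, $j\ge1$, satisfy $\|a_j-z^*\|\le\sqrt2R$ and $a_j\to z^*$.
\end{enumerate}
\end{lemma}

\begin{proof}
Both inner products are nonpositive for $z\in\cS$, by the characterization of projections. Comparing $z$ with $P_{\cS}z$ gives (i). In (ii), all weak cluster points lie in $\cS$ because $F$ is maximally monotone. Each inequality in (iii) is equivalent to $\ip{z(\tau)}{z(\tau)-z^*}\le0$, which follows from monotonicity. By (ii) and (iii), $z(\tau)\to z^*$ as $\tau\to0$. Finally, \eqref{eq:EG} and strong monotonicity give $\|a_j-z(L/j)\|\le\|z(L/j)\|/j$. Together with (iii), this proves (iv).
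\end{proof}

For the rest of this section, $L/\lambda$ and $\lambda/\nu$ belong to $\{1,4,16,\dots\}$, and
\[
 n:=8\sqrt{\lambda/\nu}.
\]

\medskip
\noindent\textbf{The anchor search.} We obtain $\bar y$ from the hybrid proximal extragradient iteration of Solodov and Svaiter \cite{SolodovSvaiter}. Starting from $q_0=a$, compute for $k=1,\dots,n$
\begin{equation}\label{eq:search}
 \zeta_k=\EG_{48L/\lambda}\big(F+\lambda(\cdot-q_{k-1}),\,q_{k-1}\big),
 \qquad q_k=q_{k-1}-F(\zeta_k)/\lambda .
\end{equation}
The search returns the first point $\bar z=\zeta_k$ with $\|F(\zeta_k)\|\le\nu\|\zeta_k\|$. If there is none, it fails.

\begin{lemma}\label{lem:anchor}
Let $\|a-z^*\|\le\sqrt2R$. Any returned point satisfies
\begin{equation}\label{eq:anchorbound}
 \|\bar z-z^*\|\le\sqrt{36/35}\,\|a-z^*\|\le\tfrac32R,\qquad \|\bar z\|\le\tfrac52R .
\end{equation}
Suppose also that \eqref{eq:EB} holds, and put $D=\delta+\nu R/\mu$. Then $\dist(\bar z,\cS)\le\frac52D$, and the search succeeds whenever
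\begin{equation}\label{eq:good}
 64\lambda D\le\nu R .
\end{equation}
\end{lemma}

\begin{proof}
Put $\sigma_k=\|\zeta_k-q_{k-1}\|$. By \eqref{eq:relative},
\begin{equation}\label{eq:sigma}
 \|\zeta_k-q_k\|\le\sigma_k/6,\qquad \|F(\zeta_k)\|\le\tfrac76\lambda\sigma_k .
\end{equation}
For $s\in\cS$, monotonicity therefore gives
\begin{equation}\label{eq:fejer}
 \|q_{k-1}-s\|^2-\|q_k-s\|^2
 =\tfrac2\lambda\ip{F(\zeta_k)}{\zeta_k-s}+\sigma_k^2-\|\zeta_k-q_k\|^2\ge\tfrac{35}{36}\sigma_k^2 .
\end{equation}
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:zeta}
 \|\zeta_k-s\|\le\|q_k-s\|+\sigma_k/6\le\sqrt{36/35}\,\|q_{k-1}-s\| .
\end{equation}
Taking $s=z^*$ proves \eqref{eq:anchorbound} for every $\zeta_k$. In particular $\zeta_k\in\cB$, and \eqref{eq:EB} gives $\dist(\bar z,\cS)\le\frac52D$.

Now assume \eqref{eq:good}, which implies $D\le R/64$ and $\lambda\le\mu/64$, and suppose that the search fails. If $\|F(\zeta_k)\|\le\nu R/2$ for some $k$, then $\|\zeta_k\|\ge R-\dist(\zeta_k,\cS)\ge R-D\ge R/2$, and the search would succeed. Hence \eqref{eq:sigma} yields
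\[
 \sigma_k>\frac{3\nu R}{7\lambda}\ge27\delta,\qquad k=1,\dots,n .
\]
With $d_k=\dist(q_k,\cS)$, we obtain $d_{k-1}\le\sigma_k+\delta+\frac{7\lambda}{6\mu}\sigma_k\le1.1\,\sigma_k$. Choosing $s=P_{\cS}q_{k-1}$ in \eqref{eq:fejer} gives $d_k\le d_{k-1}/2$ and
\[
 \sigma_n\le\sqrt{36/35}\,d_{n-1}\le3\cdot2^{-n}R .
\]
The two bounds on $\sigma_n$ imply $2^n<7\lambda/\nu=7n^2/64$, which is false for $n\ge8$.
\end{proof}

\medskip
\noindent\textbf{The primal sweep.} Fix $\bar y\in\mathcal Y$ and a starting point $x^0\in\mathcal X$. For $z=(x,y)$ and $v=(v_x,v_y)$, define
\begin{align*}
 W(z)&=\big(x,\ \nabla_y\cL(z)/\lambda\big),\\
 g(z)&=\big(\nabla_x\cL(z)+\nu x,\ \nabla_y\cL(z)-\lambda(y-\bar y)\big),\\
 G_v(z)&=F(z)+\big(\nu x+\lambda(x-v_x),\ \tfrac\lambda2(y-\bar y+v_y)\big),\\
 J(v)&=\EG_{48L/\lambda}\big(G_v,\,(v_x,\bar y+v_y)\big).
\end{align*}
Starting from $w_0=r_0=(x^0,0)$, compute for $k=1,\dots,n$
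\[
 v_k=\frac{(k-1)w_{k-1}+2r_{k-1}}{k+1},\qquad
 w_k=W(J(v_k)),\qquad
 r_k=r_{k-1}-\frac{k}{2\lambda}\,g(J(v_k)).
\]
The sweep returns the point $z=J(w_n)$ and its \emph{defect}
\[
 \Delta=\big(\|g(z)\|^2+\|\nabla_y\cL(z)\|^2\big)^{1/2}.
\]
This is an accelerated inexact proximal method \cite{Guler,MonteiroSvaiter} applied to a partial conjugate of \eqref{eq:asym}. The combination of partial conjugation with an anchored inner solver is due to Kovalev and Gasnikov \cite{KG}. We need an estimate that compares the output directly with $x^*$ and retains the computable defect.

\begin{proposition}\label{prop:sweep}
Let $\eta=\dist(\bar y,Y^*)$. The output $z=(x,y)$ of the primal sweep satisfies
\begin{equation}\label{eq:key}
 \|x-x^*\|^2+\frac{\Delta^2}{\lambda\nu}
 \le2\ip{x^*}{x^*-x}+\frac{2\eta\Delta}{\nu}+\frac1{16}\|x^0-x^*\|^2
\end{equation}
and
\begin{equation}\label{eq:defect}
 \|F(z)\|\le\nu\|x\|+\Delta,\qquad \|y-\bar y\|\le\sqrt2\,\Delta/\lambda .
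\end{equation}
\end{proposition}

\begin{proof}
The bounds \eqref{eq:defect} follow from the definitions of $g$ and $\Delta$. For \eqref{eq:key}, consider the convex function $\Phi:\mathcal H\to\mathbb R\cup\{+\infty\}$ given by
\[
 \Phi(x,u)=\sup_{y'\in\mathcal Y}\big\{\cL(x,y')-\lambda\ip{u}{y'-\bar y}\big\}+\frac\nu2\|x\|^2+\frac\lambda2\|u\|^2 .
\]
For any $z=(x,y)$, the supremum at $(x,u)=W(z)$ is attained at $y'=y$. Hence $g(z)\in\partial\Phi(W(z))$.

We first show that $J$ produces an approximate proximal step for $\Phi$. Fix $v$ and put $z=J(v)$, $w=W(z)$ and $G_v(z)=E=(E_x,E_y)$. Direct substitution gives
\[
 g(z)+\lambda(w-v)=(E_x,-2E_y),\qquad
 z-(v_x,\bar y+v_y)=\big(w_x-v_x,\ 2(w_y-v_y)+2E_y/\lambda\big).
\]
The mapping $G_v$ is $3L$-Lipschitz and $\lambda/2$-strongly monotone. By \eqref{eq:relative} and the second identity, $\|E\|\le\frac\lambda3\|w-v\|+\frac13\|E\|$, that is, $2\|E\|\le\lambda\|w-v\|$. The first identity now gives $\|g(z)+\lambda(w-v)\|\le\lambda\|w-v\|$, or equivalently $\|g(z)\|^2\le2\lambda\ip{g(z)}{v-w}$. Combining this with the subgradient inequality, we obtain
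\begin{equation}\label{eq:descent}
 \Phi(w')\ge\Phi(w)+\ip{g(z)}{w'-v}+\frac1{2\lambda}\|g(z)\|^2\qquad\text{for all }w'\in\mathcal H .
\end{equation}

Next, let $w^*=(x^*,0)$, $g_k=g(J(v_k))$, $\alpha_k=k/(2\lambda)$ and $A_k=k(k+1)/(4\lambda)$. Then
\[
 A_k=A_{k-1}+\alpha_k,\qquad \lambda\alpha_k^2\le A_k,\qquad A_kv_k=A_{k-1}w_{k-1}+\alpha_kr_{k-1}.
\]
Apply \eqref{eq:descent} at $v=v_k$ with $w'=w_{k-1}$ and with $w'=w^*$, and add the results with weights $A_{k-1}$ and $\alpha_k$. Terms with the factor $A_0=0$ are omitted. This gives
\begin{align*}
 A_k\big(\Phi(w_k)-\Phi(w^*)\big)-A_{k-1}\big(\Phi(w_{k-1})-\Phi(w^*)\big)
 &\le\alpha_k\ip{g_k}{r_{k-1}-w^*}-\tfrac12\alpha_k^2\|g_k\|^2\\
 &=\tfrac12\|r_{k-1}-w^*\|^2-\tfrac12\|r_k-w^*\|^2 .
\end{align*}
Since $A_n\ge16/\nu$, summation yields $\Phi(w_n)\le\Phi(w^*)+\frac\nu{32}\|x^0-x^*\|^2$. For the output $z=J(w_n)$, inequality \eqref{eq:descent} with $v=w'=w_n$ then gives
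\begin{equation}\label{eq:value}
 \Phi(W(z))+\frac1{2\lambda}\|g(z)\|^2\le\cL(z^*)+\frac\nu2\|x^*\|^2+\frac\nu{32}\|x^0-x^*\|^2 .
\end{equation}

Finally, take $y'=P_{Y^*}\bar y$ in the definition of $\Phi$. The pair $(x^*,y')$ is a saddle point, so $\cL(x,y')\ge\cL(z^*)$. Therefore
\[
 \Phi(W(z))\ge\cL(z^*)-\eta\Delta+\frac\nu2\|x\|^2+\frac1{2\lambda}\|\nabla_y\cL(z)\|^2 .
\]
Insert this into \eqref{eq:value}, multiply by $2/\nu$, and use $\|x\|^2-\|x^*\|^2=\|x-x^*\|^2-2\ip{x^*}{x^*-x}$ to obtain \eqref{eq:key}.
\end{proof}

The \emph{dual sweep}, with anchor $\bar x$ and starting point $y^0$, is the primal sweep for the function $(y,x)\mapsto-\cL(x,y)$. It satisfies the symmetric estimates.

\section{An Explicit Primal--Dual Selection Algorithm}\label{sec:alg}

The algorithm decreases $\nu$ geometrically. For each $\nu$, it uses the largest $\lambda$ for which both sweeps have a small defect.

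\begin{algo}\label{alg:main}
Set $z_0=(x_0,y_0)=0$ and $\nu_j=4^{-j}L$. For $j=1,2,\dots$, stage $j$ computes the point $a_j$ of Lemma~\ref{lem:basic}(iv). It then performs the following trial, with $\nu=\nu_j$, for $\lambda=L,L/4,\dots,\nu_j$ in turn.
\begin{description}[leftmargin=4.4em,labelindent=1em]
\item[Step 1:] Run the anchor search from $a_j$. If it fails, reject the trial. Otherwise let $\bar z=(\bar x,\bar y)$ be its output.
\item[Step 2:] Run the primal sweep from $x_{j-1}$ with anchor $\bar y$, and the dual sweep from $y_{j-1}$ with anchor $\bar x$.
\item[Step 3:] If either defect exceeds $\nu_j\|\bar z\|$, reject the trial. Otherwise accept it and end the stage. In that case, $x_j$ is the $x$-component returned by the primal sweep, and $y_j$ is the $y$-component returned by the dual sweep.
\end{description}
If all trials are rejected, set $z_j=a_j$.
\end{algo}

Let $\hat z_N$ be the last iterate $z_j=(x_j,y_j)$ completed within $N$ evaluations of $F$. The count includes inner iterations and rejected trials.

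\begin{theorem}\label{thm:upper}
Under Assumption~\ref{ass:main}, $\hat z_N$ converges strongly to $z^*$. Moreover, there is an absolute constant $C$ such that every pair $(\mu,\delta)$ satisfying \eqref{eq:EB} gives
\begin{equation}\label{eq:rate}
 \|\hat z_N-z^*\|\le\max\Big\{\sqrt{512R\delta},\ \frac{CLR}{\mu N}\Big\},\qquad N\ge1 .
\end{equation}
\end{theorem}

\begin{proof}
We estimate $e_j=\|x_j-x^*\|$. The arguments for $y_j$ and for the dual sweep are symmetric. Within a trial of stage $j$, we write $\nu=\nu_j$ and let $z=(x,y)$, $\Delta$ and $\eta$ refer to the primal sweep.

\smallskip
\emph{Boundedness.} We claim that $e_j\le5R$ for all $j$. This holds for $j=0$ and whenever $z_j=a_j$. In an accepted trial, \eqref{eq:anchorbound} gives $\eta\le\frac32R$ and $\Delta\le\frac52\nu R$. If $e_{j-1}\le5R$, then \eqref{eq:key} yields
\[
 e_j^2\le2Re_j+\tfrac{15}2R^2+\tfrac{25}{16}R^2,
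\]
so $e_j\le5R$. This proves the claim. Since $\nu\le\lambda$, \eqref{eq:defect} also gives $\|y-y^*\|\le(\frac32+\frac52\sqrt2)R\le6R$. Thus every accepted trial satisfies
\begin{equation}\label{eq:accepted}
 z\in\cB,\qquad \|F(z)\|\le\tfrac{17}2\nu R,\qquad
 e_j^2\le2\ip{x^*}{x^*-x}+5R\eta+\tfrac1{16}e_{j-1}^2 .
\end{equation}

\smallskip
\emph{Strong convergence.} We have $a_j\to z^*$, so $\eta\to0$ along the accepted trials by \eqref{eq:anchorbound}. Lemma~\ref{lem:basic}(ii) and \eqref{eq:accepted} then give $e_j^2\le\frac1{16}e_{j-1}^2+o(1)$. The same inequality holds at the stages with $z_j=a_j$. Taking upper limits shows that $e_j\to0$.

\smallskip
\emph{Error after stage $j$.} Assume \eqref{eq:EB} and set $D_j=\delta+\nu_jR/\mu$. We prove by induction that
\begin{equation}\label{eq:induction}
 \max\{\|x_j-x^*\|^2,\ \|y_j-y^*\|^2\}\le128RD_j ,
\end{equation}
and that a trial of stage $j$ is accepted whenever \eqref{eq:good} holds with $D=D_j$. Inequality \eqref{eq:induction} holds for $j=0$ because $D_0\ge R$. Suppose that it holds for $j-1$, and write $D=D_j$. Since $D_{j-1}\le4D$, we have $\frac1{16}e_{j-1}^2\le32RD$.

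Consider a trial satisfying \eqref{eq:good}, so that $D\le R/64$. By Lemma~\ref{lem:anchor}, the search succeeds and $\eta\le\dist(\bar z,\cS)\le\frac52D$. We first check that $z\in\cB$. Young's inequality and \eqref{eq:good} give
\[
 \frac{2\eta\Delta}\nu\le\frac{\Delta^2}{2\lambda\nu}+\frac{2\lambda\eta^2}{\nu}\le\frac{\Delta^2}{2\lambda\nu}+R^2 .
\]
Using $e_{j-1}\le5R$ in \eqref{eq:key}, we obtain
\[
 (\|x-x^*\|-R)^2+\frac{\Delta^2}{2\lambda\nu}\le4R^2 .
\]
Hence $\|x-x^*\|\le3R$, and $\|y-\bar y\|\le4R$ by \eqref{eq:defect}. Together with \eqref{eq:anchorbound}, this shows that $z\in\cB$.

Now write $\Delta=\xi\nu R$. By \eqref{eq:defect} and \eqref{eq:EB}, $\dist(z,\cS)\le(4+\xi)D$. Lemma~\ref{lem:basic}(i), \eqref{eq:key} and \eqref{eq:good} therefore imply
\[
 \xi^2\nu^2R^2\le\lambda\nu RD\,\big(2(4+\xi)+5\xi+32\big)\le\frac{40+7\xi}{64}\,\nu^2R^2 .
\]
It follows that $\xi\le0.9$. On the other hand, $\|\bar z\|\ge R-\frac52D>0.9R$. Thus $\Delta\le\nu\|\bar z\|$. The same holds for the dual sweep, so the trial is accepted.

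If stage $j$ accepts any trial, then \eqref{eq:accepted}, \eqref{eq:EB} and $\eta\le\frac52D$ give
\[
 e_j^2\le\big(17+\tfrac{25}2+32\big)RD\le128RD .
\]
If it accepts none, then \eqref{eq:good} fails for $\lambda=\nu$. In that case $R<64D$ and $\|z_j-z^*\|^2\le2R^2\le128RD$. The induction is complete.

\smallskip
\emph{Number of evaluations.} A trial calls $\EG$ at most $3n+2\le26\sqrt{\lambda/\nu}$ times. Each call costs at most $97L/\lambda$ evaluations, including one at its output. Hence a trial costs $O(L/\sqrt{\lambda\nu})$, and this bound doubles from one trial to the next. The last value $\lambda_j$ tried in stage $j$ satisfies
\[
 \lambda_j\ge\frac{\nu_jR}{256D_j}.
\]
Indeed, if $\lambda_j=L$, this follows from $\nu_jR/D_j\le\mu\le L$. Otherwise the value $4\lambda_j$ was rejected, so it violates \eqref{eq:good}. Stage $j$ therefore costs $O(b_j+j^2)$, where
\[
 b_j=\frac L{\nu_j}\sqrt{\frac{D_j}R}.
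\]
Since $b_0\ge1$ and $b_j\ge2b_{j-1}$, the first $j$ stages cost $O(b_j)$ in total.

Let $\eps>0$ satisfy $\eps^2\ge512R\delta$. If $\eps\ge8R$, every iterate has error at most $\eps$. Otherwise let $j\ge1$ be the first index with $\nu_j\le\mu\eps^2/(512R^2)$. Then $D_i\le\eps^2/(256R)$ for all $i\ge j$, and \eqref{eq:induction} gives $\|z_i-z^*\|\le\eps$. Also $\nu_j>\mu\eps^2/(2048R^2)$, so $b_j\le128LR/(\mu\eps)$. Thus $\|\hat z_N-z^*\|\le\eps$ for all $N\ge CLR/(\mu\eps)$, which is \eqref{eq:rate}.
\end{proof}

One further proximal step yields residual and gap estimates without affecting the selection rate.

\begin{corollary}\label{cor:rates}
Let $\tilde z_N=(\tilde x_N,\tilde y_N)=\EG_{48N}\big(F+\frac LN(\cdot-\hat z_N),\hat z_N\big)$, which takes $O(N)$ evaluations in total. Then $\tilde z_N\to z^*$ strongly and $\|F(\tilde z_N)\|=o(1/N)$. If $\|F(z)\|\ge c\dist(z,\cS)^p$ on $\cB$ for some $c>0$ and $p\ge1$, then
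\begin{gather*}
 \|\tilde z_N-z^*\|=O\big(N^{-\frac1{2p-1}}\big),\qquad
 \|F(\tilde z_N)\|=O\big(N^{-\frac{2p}{2p-1}}\big),\\
 \cL(\tilde x_N,y^*)-\cL(x^*,\tilde y_N)=O\big(N^{-\frac{2p+1}{2p-1}}\big).
\end{gather*}
\end{corollary}

\begin{proof}
Estimates \eqref{eq:sigma}--\eqref{eq:zeta} remain valid for $\lambda=L/N$ and $q_0=\hat z_N$. They give $\|\tilde z_N-z^*\|\le2\|\hat z_N-z^*\|$ and $\|F(\tilde z_N)\|\le2L\|\hat z_N-z^*\|/N$. By convexity and concavity, the gap is at most $\|F(\tilde z_N)\|\,\|\tilde z_N-z^*\|$. The first assertions now follow from Theorem~\ref{thm:upper}. For the rates, use \eqref{eq:rate} with $\delta=N^{-2/(2p-1)}$ and $\mu=\min\{c,L\}\delta^{p-1}$.
\end{proof}

\section{Optimal Complexity of Minimum-Norm Selection}\label{sec:lower}

Fix $L,R>0$ and a modulus $\omega$. The \emph{monotone class} consists of the monotone $L$-Lipschitz mappings $F$ on real Hilbert spaces for which $\cS=F^{-1}(0)$ is nonempty, $z^*=P_{\cS}(0)$ has norm at most $R$, and \eqref{eq:modulus} holds. The \emph{saddle class} consists of its members that are saddle gradients for a given splitting $\mathcal X\times\mathcal Y$.

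A deterministic method chooses each query point, and its output, as an arbitrary function of the values of $F$ received so far. It may know the spaces and all parameters of the class. Let $N_{\rm sad}(\eps)$ and $N_{\rm mon}(\eps)$ be the least numbers of queries with which some method guarantees $\|z-z^*\|\le\eps$ on the respective class.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that, for every modulus $\omega$ and $0<\eps\le R/24$,
\begin{align}
 \frac{L\eps}{4\,\omega(72\eps^2/R)}&\le N_{\rm sad}(\eps)\le\frac{CL\eps}{\omega(\eps^2/(512R))},\label{eq:Nsad}\\
 \frac{LR}{24\,\omega(72\eps^2/R)}&\le N_{\rm mon}(\eps)\le\frac{CLR}{\omega(\eps^2/(512R))}.\label{eq:Nmon}
\end{align}
Algorithm~\ref{alg:main} attains the upper bound in \eqref{eq:Nsad}. Both lower bounds hold already for finite-dimensional problems.
\end{theorem}

Before proving the theorem, we construct normalized hard instances. Fix $0<\gamma\le1$ and $0<\rho\le\frac14$. A \emph{$(\gamma,\rho)$-instance} is a monotone $1$-Lipschitz mapping with $\|z^*\|\le2$ such that, writing $d=\dist(z,\cS)$,
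\begin{equation}\label{eq:instance}
 \|F(z)\|\ge\frac{\gamma d}{24}\quad\text{for all }z,
 \qquad\quad
 \|F(z)\|\ge\frac d{24}\quad\text{whenever }d\ge4\rho^2 .
\end{equation}
Such an instance is poorly conditioned only within distance $4\rho^2$ of its solution set. This is what allows one construction to serve for every modulus. Both lower bounds use a resisting oracle in the sense of Nemirovsky and Yudin \cite{NY}. For a quantity $\phi$ depending on $z$, we abbreviate $\phi(z)-\phi(\tilde z)$ by $[\phi]$.

\medskip
\noindent\textbf{Example 1: A nonlinear saddle problem.}\par\smallskip
Let $n=\lfloor1/(\gamma\rho)\rfloor$ and $\beta=\gamma\rho^2\sqrt n$. Let $u_1,\dots,u_n$ be orthonormal vectors in $\mathbb R^{3n}$, with span $E$. The variables are $x=(t,w)$ and $y=(\theta,v)$, both in $\mathbb R\times\mathbb R^{3n}$. Write $w_i=\ip{u_i}w$, $v_i=\ip{u_i}v$ and $w_0=\beta$. Define
\begin{gather*}
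 \ell(x,y)=\sum_{i=1}^nv_i(w_{i-1}-w_i)-\gamma\theta(t-1),\\
 Q=\{x:\ t\ge1,\ w\in E,\ \beta\ge w_1\ge\dots\ge w_n\ge0\},\\
 K=\{y:\ v\in E,\ 0\le\sqrt n\,v_i\le\theta\le\rho^2\text{ for all }i\}.
\end{gather*}
Difference chains like the one in $\ell$ are standard in lower bounds; see \cite{OuyangXu}. The sets $Q$ and $K$ are chosen so that every feasible point is within $2\rho^2$ of an equilibrium of $\ell$ on $Q\times K$. We remove the constraints by passing to
\begin{equation}\label{eq:envelope}
 \cL(x,y)=\min_{x'\in Q}\Big\{\ell(x',y)+\tfrac12\|x'-x\|^2\Big\}
 +\max_{y'\in K}\Big\{\ell(x,y')-\tfrac12\|y'-y\|^2\Big\}-\ell(x,y).
\end{equation}
The saddle gradient $F$ of this function turns out to be the forward--backward--forward direction of Tseng \cite{Tseng00} for the constrained game.

\begin{proposition}\label{prop:saddle}
The function \eqref{eq:envelope} is convex--concave and continuously differentiable, and $F/5$ is a $(\gamma,\rho)$-instance. For every deterministic method making $N\le1/(2\gamma\rho)$ queries, there is a choice of $u_1,\dots,u_n$ for which its error exceeds $\rho/3$.
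\end{proposition}

\begin{proof}
\emph{Regularity.} The mapping $H=(\nabla_x\ell,-\nabla_y\ell)$ is affine. Its linear part $H_0$ is skew-symmetric, and $\|H_0\|\le2$. The optimizers in \eqref{eq:envelope} are unique and are given by $z'=P_{Q\times K}(z-H(z))$. By the envelope theorem, $\cL$ is continuously differentiable and
\begin{equation}\label{eq:FBF}
 F(z)=z-z'-H(z)+H(z')=(I-H_0)(z-z').
\end{equation}
In particular,
\begin{equation}\label{eq:normal}
 F(z)-H(z')\in N_{Q\times K}(z'),\qquad \|z-z'\|\le\|F(z)\|,
\end{equation}
where $N_{Q\times K}$ is the normal cone. Since $H+N_{Q\times K}$ is monotone, $\ip{[F]}{[z']}\ge0$. Hence
\[
 \ip{[F]}{[z]}\ge\ip{[F]}{[z-z']}=\|[z-z']\|^2\ge\tfrac15\|[F]\|^2 .
\]
Thus $F$ is monotone and $5$-Lipschitz. Monotonicity in each variable separately shows that $\cL$ is convex--concave.

\smallskip
\emph{Error bound.} Put
\[
 h(x)=\frac{\beta-w_n}{\gamma\sqrt n}-(t-1),\qquad \cS_0=\{x\in Q:h(x)\le0\}\times\{0\}.
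\]
On $Q\times K$ we have $\ell(x,y)\le\gamma\theta h(x)$, while $\ell(\cdot,0)=0$. Hence every $z\in\cS_0$ satisfies $z'=z$ and $F(z)=0$.

Now let $z$ be arbitrary, and set $r=\|F(z)\|$ and $m=\min\{\rho^2,r/\gamma\}$. Increasing $t$ is a feasible direction at $z'$, so \eqref{eq:normal} gives $\gamma\theta'\le r$. Consequently $\|y'\|\le\sqrt2\,\theta'\le\sqrt2\,m$.

We claim that also $h(x')\le\sqrt2\,m$. If $m=\rho^2$, this holds because $h\le\rho^2$ on $Q$. Otherwise $\theta'<\rho^2$, and $e=(1,n^{-1/2}\sum_iu_i)$ is a feasible direction for $K$ at $y'$. Then \eqref{eq:normal} gives $\gamma h(x')=\ip{\nabla_y\ell(z')}{e}\le\sqrt2\,r$, as claimed.

Increasing $t'$ by $\sqrt2\,m$ and replacing $y'$ by $0$ produces a point of $\cS_0$. Therefore
\begin{equation}\label{eq:twoscale}
 \dist(z,\cS_0)\le r+2\min\{\rho^2,r/\gamma\}.
\end{equation}
It follows that $\cS=\cS_0$, that $r\ge\gamma d/3$ for all $z$, and that $r\ge d/2$ when $d\ge4\rho^2$. This gives \eqref{eq:instance} for $F/5$.

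\smallskip
\emph{The selected point.} Let $x^*=(1,\beta\sum_iu_i)$, so that $(x^*,0)\in\cS$. For every $(x,0)\in\cS$,
\[
 \ip{x^*}{x-x^*}=t-1-\beta\sum_{i=1}^n(\beta-w_i)\ge t-1-\beta n(\beta-w_n)\ge(t-1)(1-\gamma^2\rho^2n^2)\ge0 .
\]
Hence $z^*=(x^*,0)$, and $\|z^*\|^2=1+\beta^2n\le1+\rho^2$.

\smallskip
\emph{The resisting oracle.} Suppose that a query satisfies $w_i=v_i=0$ for all $i\ge k$. With $u_0=0$,
\[
 \nabla_w\ell=\sum_iv_i(u_{i-1}-u_i),\qquad \nabla_v\ell=\sum_i(w_{i-1}-w_i)u_i .
\]
Thus $z-H(z)$ has zero $w$-coordinates for $i\ge k$ and zero $v$-coordinates for $i>k$. Both $Q$ and $K$ are preserved when a final segment of coordinates is set to zero. By uniqueness of projections, $w_i'=0$ for $i\ge k$ and $v_i'=0$ for $i>k$. It follows that $H(z)$, $z'$ and $H(z')$, and hence $F(z)$, are determined by $z$ and $u_1,\dots,u_k$.

At the $k$th query, choose a unit vector $u_k$ orthogonal to $u_1,\dots,u_{k-1}$ and to the $w$- and $v$-parts of the first $k$ queries. After the output is produced, complete the orthonormal family so that $u_{N+1},\dots,u_n$ are orthogonal to these parts of all queries and of the output. The dimension $3n$ suffices because $N<n$. By the preceding paragraph, all answers agree with the completed instance. Since $n\ge3/(4\gamma\rho)$ and $n-N\ge1/(4\gamma\rho)$, the error is at least
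\[
 \beta\sqrt{n-N}=\gamma\rho^2\sqrt{n(n-N)}\ge\tfrac{\sqrt3}4\rho>\rho/3 .\qedhere
\]
\end{proof}

\medskip
\noindent\textbf{Example 2: A monotone equation built from running maxima.}\par\smallskip
Let $n=\lfloor1/(\gamma\rho^2)\rfloor$, $\alpha=\sqrt\gamma$ and $\beta=\alpha\rho^2$. Let $u_1,\dots,u_n$ be the coordinate vectors of $\mathbb R^n$, taken in some order and with some signs. For $z=(t,w)\in\mathbb R\times\mathbb R^n$, define $m_0=0$ and
\[
 c_i=\beta-\ip{u_i}w-\alpha(t-1),\qquad m_i=\max\{m_{i-1},c_i\},\qquad \pi_i=m_i-m_{i-1}.
\]
With $Q=[1,\infty)\times[-\beta,\beta]^n$, put
\[
 T(z)=\sum_{i=1}^n\pi_i\nabla c_i=-\Big(\alpha m_n,\ \sum_{i=1}^n\pi_iu_i\Big),\qquad F=T+I-P_Q .
\]
The mapping $T$ reveals a constraint $c_i\le0$ only when it is violated more than all earlier ones. A subgradient of $\max_ic_i$ hides information in the same way, but $T$ is also Lipschitz continuous.

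\begin{proposition}\label{prop:monotone}
The mapping $F/3$ is a $(\gamma,\rho)$-instance. For every deterministic method making $N\le1/(2\gamma\rho^2)$ queries, there is a choice of $u_1,\dots,u_n$ for which its error exceeds $\rho/3$.
\end{proposition}

\begin{proof}
The numbers $\pi_i$ and $m_i-c_i$ are nonnegative and their product is zero. Hence $[\pi_i][m_i-c_i]\le0$, and
\begin{equation}\label{eq:bubble}
 \ip{[T]}{[z]}=\sum_i[\pi_i][c_i]\ge\sum_i[\pi_i][m_i]
 =\tfrac12[m_n]^2+\tfrac12\sum_i[\pi_i]^2\ge\tfrac12\|[T]\|^2 .
\end{equation}
Thus $T$ is monotone and $2$-Lipschitz, and $F$ is monotone and $3$-Lipschitz.

The mapping $F$ vanishes on the closed convex set $\cS_0=\{z\in Q:m_n(z)=0\}$. For arbitrary $z$, let $d=\dist(z,\cS_0)$, $q=\dist(z,Q)$, $m=m_n(z)$ and $r=\|F(z)\|$. Taking $\tilde z=P_{\cS_0}z$ in \eqref{eq:bubble} gives
\[
 rd\ge\ip{F(z)}{z-\tilde z}\ge\tfrac12m^2+q^2 .
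\]
Projecting onto $Q$ and then increasing $t$ shows that $d\le q+m_n(P_Qz)/\alpha$. The function $m_n$ is $\sqrt2$-Lipschitz, so
\[
 \gamma d^2\le\big(m+(1+\sqrt2)q\big)^2\le8\big(\tfrac12m^2+q^2\big)\le8rd .
\]
In particular $\cS=\cS_0$. Since $m_n\le2\beta$ on $Q$, we also have $d\le q+2\rho^2$. If $d\ge4\rho^2$, then $q\ge d/2$ and $r\ge d/4$. This proves \eqref{eq:instance} for $F/3$.

The point $z^*=(1,\beta\sum_iu_i)$ lies in $\cS$ and has squared norm at most $1+\rho^2$. It has minimum norm because, for $z\in\cS$,
\[
 \ip{z^*}{z-z^*}\ge(t-1)(1-\alpha\beta n)\ge0 .
\]

At the $k$th query $(t,w)$, choose an unused coordinate on which $w$ has the largest absolute value. Let $u_k$ be the corresponding coordinate vector, signed so that $\ip{u_k}w\le0$. Whatever the later choices, $c_i\le c_k$ and $\pi_i=0$ at this query for all $i>k$. The answer therefore depends only on $u_1,\dots,u_k$. After the output $(\hat t,\hat w)$ is produced, choose the remaining signs so that $\ip{u_i}{\hat w}\le0$. Since $n-N\ge1/(4\gamma\rho^2)$, the error is at least $\beta\sqrt{n-N}\ge\rho/2$.
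\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For the lower bounds, set
\[
 \rho=\frac{6\eps}R\le\frac14,\qquad \delta=2\rho^2R=\frac{72\eps^2}R,\qquad \gamma=\frac{24\,\omega(\delta)}{L\delta}\le1 .
\]
Given a $(\gamma,\rho)$-instance $F$, let $\tilde F(z)=\frac{LR}2F(2z/R)$. This mapping is $L$-Lipschitz, its minimum-norm zero has norm at most $R$, and it is a saddle gradient if $F$ is. Let $d$ be the distance from $z$ to its zero set. By \eqref{eq:instance},
\[
 \|\tilde F(z)\|\ge\frac{\omega(\delta)}\delta\,d\ge\omega(d)\quad\text{if }d\le\delta,
 \qquad
 \|\tilde F(z)\|\ge\frac{Ld}{24}\ge\omega(d)\quad\text{if }d\ge\delta .
\]
Thus $\tilde F$ belongs to the relevant class. An error $\eps$ for $\tilde F$ corresponds to an error $\rho/3$ for $F$. Propositions~\ref{prop:saddle} and~\ref{prop:monotone} give
\[
 N_{\rm sad}(\eps)>\frac1{2\gamma\rho}=\frac{L\eps}{4\,\omega(\delta)},\qquad
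 N_{\rm mon}(\eps)>\frac1{2\gamma\rho^2}=\frac{LR}{24\,\omega(\delta)} .
\]

For the upper bounds, take $\delta=\eps^2/(512R)$ and $\mu=\omega(\delta)/\delta$, so that \eqref{eq:EB} holds. The right-hand side of \eqref{eq:rate} is increasing in $R$. Hence \eqref{eq:rate} remains valid when $R\ge\|z^*\|$, and it gives the upper bound in \eqref{eq:Nsad}.

For \eqref{eq:Nmon}, we follow the ordinary Tikhonov curve. Let $\nu_j=4^{-j}L$, $D_j=\delta+\nu_jR/\mu$, $z_0=0$ and
\[
 z_j=\EG_{24L/\nu_j}(F+\nu_jI,\,z_{j-1}).
\]
The statements about $z^*$ in Lemma~\ref{lem:basic}(i) and (iii) use only monotonicity. With \eqref{eq:EB}, they give $\|z(\nu_j)-z^*\|^2\le RD_j$. By \eqref{eq:EG}, $\|z_j-z(\nu_j)\|\le\frac14\|z_{j-1}-z(\nu_j)\|$. Therefore
\[
 \|z_j-z^*\|\le\tfrac54\sqrt{RD_j}+\tfrac14\|z_{j-1}-z^*\| .
\]
Since $D_0\ge R$ and $D_{j-1}\le4D_j$, induction gives $\|z_j-z^*\|\le\frac52\sqrt{RD_j}$. This is at most $\eps$ at the first index with $\nu_jR\le\mu\delta=\omega(\delta)$. The cost up to that index is $O(L/\nu_j)=O(LR/\omega(\delta))$.
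\end{proof}

Substituting \eqref{eq:holder} into Theorem~\ref{thm:main} gives the exact exponents.

\begin{corollary}\label{cor:holder}
For the H\"older modulus \eqref{eq:holder} and $0<\eps\le R/24$,
\[
 N_{\rm sad}(\eps)=\Theta\Big(\frac L\mu\Big(\frac R\eps\Big)^{2p-1}\Big),\qquad
 N_{\rm mon}(\eps)=\Theta\Big(\frac L\mu\Big(\frac R\eps\Big)^{2p}\Big),
\]
with constants depending only on $p$.
\end{corollary}

Theorem~\ref{thm:main} limits what can be proved from monotonicity alone. It leaves open whether existing anchored methods happen to be faster when $F$ is a saddle gradient. The last example shows that they are not.

\medskip
\noindent\textbf{Example 3: A planar problem on which anchoring is slow.}\par\smallskip
Let $\mathcal X=\mathbb R^2$, $\mathcal Y=\{0\}$ and $Q=[1,\infty)\times[0,\infty)$. For $z=(t,w)$, put
\[
 c(z)=\rho(\rho-w)-(t-1),\qquad
 \cL(z)=\tfrac12\dist(z,Q)^2+\gamma\,\psi(c(z)),
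\]
where $\psi'(s)=\min\{s_+,\rho^2\}$ and $s_+=\max\{s,0\}$. Let $F=\nabla\cL/3$.

\begin{proposition}\label{prop:slow}
The mapping $F$ is a $(\gamma,\rho)$-instance. Suppose that $z_1,\dots,z_k$ satisfy $z_i=-\sum_{l=1}^kh_{il}F(z_l)$ with all $h_{il}\ge0$. If $\|z_k-z^*\|\le\rho/3$, then $\sum_lh_{kl}\ge2/(\gamma\rho^2)$.
\end{proposition}

\begin{proof}
The function $\cL$ is convex, and its gradient is $3$-Lipschitz. Its set of minimizers is $\cS=\{z\in Q:c(z)\le0\}$. The minimum-norm point is $z^*=(1,\rho)$, because $\ip{z^*}{z-z^*}=-c(z)$. Both terms in
\[
 -\nabla\cL(z)=\big((1-t)_+,(-w)_+\big)+\gamma\psi'(c(z))\,(1,\rho)
\]
have nonnegative entries. Hence $r=\|\nabla\cL(z)\|$ is at least $\dist(z,Q)$ and at least $\gamma\psi'(c(z))$. Also $c(P_Qz)\le\min\{c(z),\rho^2\}\le\psi'(c(z))$. Projecting onto $Q$ and increasing $t$ gives $\dist(z,\cS)\le r+\min\{\rho^2,r/\gamma\}$, which implies \eqref{eq:instance}.

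Since $-F$ has nonnegative entries, every $z_i$ has $w\ge0$. At such points the second entry of $-F$ is at most $\gamma\rho^3/3$. The second entry of $z_k$ is therefore at most $\frac13\gamma\rho^3\sum_lh_{kl}$, and it must be at least $2\rho/3$.
\end{proof}

\begin{remark}
Consider a gradient or extragradient method started at the origin, with positive steps of size $O(1/L)$, that anchors by taking convex combinations with the origin. The methods of \cite{YoonRyu,LeeKim} are examples. Its iterates have the form in Proposition~\ref{prop:slow}, with $\sum_lh_{kl}=O(N/L)$ after $N$ evaluations. After the rescaling in the proof of Theorem~\ref{thm:main}, it needs $\Omega(LR/\omega(72\eps^2/R))$ evaluations on the saddle class, whatever its anchoring schedule. The proposition also applies to the Tikhonov point $z(\nu)=-F(z(\nu))/\nu$, for which it forces $\nu=O(\omega(72\eps^2/R)/R)$. Algorithm~\ref{alg:main} also uses a weight of this size, but on only one variable at a time. On the other variable it can afford a weight larger by a factor of order $R^2/\eps^2$, and the square root of this factor is the gain in Theorem~\ref{thm:main}.
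\end{remark}

\end{document}
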